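# A Cube-Root Rate for Noisy Nonnegative Low Rank Matrix Completion and Its Conditional Optimality at Large Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of an $n$-by-$n$ matrix of fixed rank $r$, with entries in $[0,1]$, from $m\ge n\log n$ random entries corrupted by standard Gaussian noise. The estimate itself must be nonnegative and of rank at most $r$. With unlimited computation, a root mean square error of order $(n/m)^{1/2}$ is attainable. We give a polynomial-time method with error of order $\min\{(\kappa n/m)^{1/2},(n/m)^{1/3}\}$, where $\kappa$ is the condition number. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we prove that no polynomial-time method improves this bound by the factor $n^{6/(r-7)}$, even for incoherent matrices, provided that $r\ge44$ and the improved bound is at least $(n/m)^{1/2}$. Under this assumption, $1/3$ is therefore the best exponent that holds for all fixed ranks. The gap disappears if the estimate may have rank $r+1$, or if $m\le n^{1+2/(2r+1)}$.

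**AMS subject classifications:** 15A83, 65F55, 68Q17

**Key words:** Matrix completion, nonnegative matrices, low rank, tangent spaces, computational lower bounds.

## 1 Introduction

Matrix completion asks for a low rank matrix $A$ when only the entries in a set $\Omega$ are available. For nonnegative data, such as intensities and frequencies, Song and Ng [1] proposed the model

$$
\begin{aligned}
\text{minimize}\quad&\tfrac12\|P_\Omega(X)-P_\Omega(A)\|_F^2\\
\text{subject to}\quad&\operatorname{rank}(X)=r,\quad X\ge0,
\end{aligned}\tag{1.1}
$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. They studied exact recovery by a Riemannian gradient method and raised the question of its convergence rate under independent Gaussian noise. Their method is inexact: it clips the negative entries and then truncates the rank, so its iterates need not be nonnegative.

Much is known when the estimate may have negative entries. Incoherent matrices can be recovered exactly by nuclear norm minimization [2]. The optimal sample size for this method is given in [3], and recent nonconvex guarantees can be found in [4]. Noisy observations are treated in [5, 6]. For matrices that are both nonnegative and of low rank, alternating projections have been analyzed near suitable intersection points [7–9]. Nonnegative factorizations and their completion are studied in [10, 11], and computing a best nonnegative approximation of rank two is NP-hard [12]. These results do not determine how accurately a feasible point of (1.1) can be computed from noisy samples.

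In this paper, we address that question for all polynomial-time methods at once. Denote

$$
\mathcal N_r=\{X\in\mathbb R^{n\times n}:X\ge0,\ \operatorname{rank}(X)\le r\},\qquad
\mathcal A_r=\mathcal N_r\cap[0,1]^{n\times n}.
$$

Let $A\in\mathcal A_r$. Each position belongs to $\Omega$ independently with probability $p$, and we observe

$$
Y_{ij}=A_{ij}+g_{ij},\qquad(i,j)\in\Omega,\tag{1.2}
$$

where the $g_{ij}$ are independent standard Gaussian variables. Put

$$
m=pn^2,\qquad\varepsilon=\sqrt{n/m}.
$$

An estimator $B$ is *feasible* if it takes its values in $\mathcal N_r$. Its *risk* is $n^{-1}\mathbb E\|B-A\|_F$. For fixed $r$ and $m\ge n\log n$, a feasible estimator with unlimited running time has risk $O(\varepsilon)$, which is the usual minimax order for matrix completion [6]. We prove the following.

* A polynomial-time feasible estimator has risk
$$
O\big(\min\{\sqrt\kappa\,\varepsilon,\ \varepsilon^{2/3}\}\big),\qquad\kappa=\sigma_1(A)/\sigma_r(A).\tag{1.3}
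$$
No incoherence is needed (Theorem 3.1).
* Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no such estimator improves (1.3) by the factor $n^{6/(r-7)}$, provided that $r\ge44$ and the improved bound is at least $\varepsilon$. This holds even for incoherent matrices (Theorem 4.1).
* Risk $O(\varepsilon)$ is attainable in polynomial time if the output may lie in $\mathcal N_{r+1}$, or if $m\le n^{1+2/(2r+1)}$ (Theorems 3.1 and 3.2).

Thus accuracy $\rho$ is reached with $O(n/\rho^2)$ samples by exhaustive computation and with $O(n/\rho^3)$ samples in polynomial time, as long as these numbers lie between $n\log n$ and $n^2$. Under the complexity assumption, the exponent $3$ cannot be lowered for all fixed ranks.

The closest earlier result is due to Zhang, Wainwright and Jordan [13]. Under the same assumption, they proved a gap for linear regression estimators that are required to be sparse. The idea that a prescribed form of the output can make learning hard goes back to Pitt and Valiant [14]. The hardness results for matrix completion in [15] use adversarial sampling patterns, whereas the sampling and the noise in (1.2) are both random.

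Section 2 develops an algorithm that turns any estimate into a feasible one. Section 3 derives its rates under (1.2). The lower bound is proved in Section 4, and Section 5 lists the remaining questions.

## 2 The proposed algorithm

### 2.1 Mathematical preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $i$-th row of $P$ is $P_i$, and $|\cdot|$ is the Euclidean norm. As in [1], $\pi_r$ is a truncated SVD of rank at most $r$, and $\pi_+$ replaces negative entries by zero. We set $\kappa(A)=\sigma_1(A)/\sigma_r(A)$, with $\kappa(A)=\infty$ if $\operatorname{rank}(A)<r$. In Sections 2 and 3, $C$ denotes an absolute constant.

Running times refer to bit operations. Each observation is supplied after truncation to $[-n,n]$ and rounding down to a multiple of $2^{-\ell}$, where $\ell\ge3\log_2n$ is polynomially bounded. This changes our initial estimates by $O(1)$ in expected Frobenius norm, which is negligible beside $n\varepsilon\ge\sqrt n$. We present the algorithms in exact arithmetic and treat finite precision in Remark 2.1.

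### 2.2 Two convex corrections

The first correction uses one additional unit of rank. Given $W\in\mathbb R^{n\times n}$, solve

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_ia_i+\sum_jb_j\\
\text{subject to}\quad&a_i,b_j\ge0,\quad W_{ij}+\sqrt{a_ib_j}\ge0\quad\text{for all }i,j.
\end{aligned}\tag{2.1}
$$

With $s_i=\sqrt{a_i}$ and $t_j=\sqrt{b_j}$, define $W^\sharp=W+st^T$.

The second correction keeps the rank. Let $X=U\Sigma V^T$ be an SVD with $r$ terms, and put $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$. We look for a step $PR^T+LQ^T$ in the tangent space at $X$ by solving

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_ia_i+\sum_jb_j\\
\text{subject to}\quad&|P_i|^2\le a_i,\quad|Q_j|^2\le b_j,\\
&(X+PR^T+LQ^T)_{ij}+\sqrt{a_ib_j}\ge0\quad\text{for all }i,j,
\end{aligned}\tag{2.2}
$$

over $P,Q\in\mathbb R^{n\times r}$ and $a,b\in\mathbb R^n$. Both programs are feasible. They are convex because $\sqrt{ab}$ is concave on the nonnegative quadrant.

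---

**Algorithm 2.1** Feasible correction of an estimate.

**Input:** a matrix $X_0$ and a rank $r$.

1. Compute $X=\pi_r(\pi_+(X_0))=U\Sigma V^T$, with the first columns of $U$ and $V$ nonnegative.
2. Solve (2.2), put $s_i=\sqrt{a_i}$ and $t_j=\sqrt{b_j}$, and set
$$B_1=(L+P+3se_1^T)(R+Q+3te_1^T)^T.$$
3. Set $B_2=(\pi_{r-1}(X))^\sharp$.

**Output:** whichever of $B_1$ and $B_2$ is closer to $X$ in Frobenius norm.

---

Step 1 is the inexact projection of [1]. The Perron–Frobenius theorem, applied to $\pi_+(X_0)^T\pi_+(X_0)$, provides the nonnegative leading singular vectors. Step 2 uses them to absorb the term $\sqrt{a_ib_j}$ without raising the rank.

**Lemma 2.1.** *The matrix $W^\sharp$ is nonnegative and has rank at most $\operatorname{rank}(W)+1$. For every $A\ge0$,*
$$\|W^\sharp-W\|_F\le\|A-W\|_*.$$

*Proof.* The first two assertions follow from the definition. For the last, we use the standard factorization of the nuclear norm [16]. An SVD gives $A-W=\Phi\Psi^T$ with $\|\Phi\|_F^2=\|\Psi\|_F^2=\|A-W\|_*$. Since
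$$-W_{ij}\le(A-W)_{ij}\le|\Phi_i||\Psi_j|,$$
the choice $a_i=|\Phi_i|^2$, $b_j=|\Psi_j|^2$ is feasible in (2.1). Hence the minimizer satisfies $|s||t|\le\frac12(|s|^2+|t|^2)\le\|A-W\|_*$. ∎

In the next two lemmas, $A\in\mathcal N_r$, $X$ is the matrix of Step 1, $\sigma_i=\sigma_i(X)$, and $\delta=\|X-A\|_F$.

**Lemma 2.2.** *If $\sigma_r>2\delta$, then the optimal value of (2.2) is at most $5\delta^2/\sigma_r$.*

*Proof.* Put $E=A-X$ and
$$S=U^TAV=(I+U^TEV\Sigma^{-1})\Sigma.$$
Then $S$ is invertible and $\|\Sigma S^{-1}\|\le2$. Since $\operatorname{rank}(A)\le r$, we have $A=AVS^{-1}U^TA$. Moreover,
$$AV=U\Sigma+EV,\qquad U^TA=SV^T+U^TE(I-VV^T).$$
Therefore $A=(L+P)(R+Q)^T$, where
$$P=EV\Sigma^{-1/2},\qquad Q^T=\Sigma^{-1/2}(\Sigma S^{-1})U^TE(I-VV^T).$$
These matrices satisfy $\|P\|_F^2\le\delta^2/\sigma_r$ and $\|Q\|_F^2\le4\delta^2/\sigma_r$. Take $a_i=|P_i|^2$ and $b_j=|Q_j|^2$. The last constraint in (2.2) holds because $X+PR^T+LQ^T=A-PQ^T$ and $A\ge0$. ∎

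**Lemma 2.3.** *We always have $B_1\in\mathcal N_r$. If $\sigma_r>2\delta$, then*
$$\|B_1-X\|_F\le33\,\delta\sqrt{\sigma_1/\sigma_r}.$$

*Proof.* The factors of $B_1$ have $r$ columns. Expanding their product gives
$$
\begin{aligned}
(B_1)_{ij}={}&(X+PR^T+LQ^T)_{ij}+\langle P_i,Q_j\rangle\\
&+3t_j(L_{i1}+P_{i1})+3s_i(R_{j1}+Q_{j1})+9s_it_j.
\end{aligned}
$$
We have $L_{i1},R_{j1}\ge0$, $|P_i|\le s_i$ and $|Q_j|\le t_j$. Thus
$$(B_1)_{ij}\ge(-1-1-3-3+9)s_it_j\ge0.$$

The changes in the two factors have Frobenius norms at most $4|s|$ and $4|t|$. With $T=|s|^2+|t|^2$, it follows that
$$\|B_1-X\|_F\le4\sqrt{\sigma_1}(|s|+|t|)+16|s||t|\le4\sqrt{2\sigma_1T}+8T.$$
By Lemma 2.2, the right side is at most $4\sqrt{10}\,\delta\sqrt{\sigma_1/\sigma_r}+20\delta$. ∎

The matrix $B_1$ is accurate when $\sigma_r$ is large, and $B_2$ is accurate when $\sigma_r$ is small. Balancing the two gives the exponent $2/3$.

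**Theorem 2.1.** *Algorithm 2.1 returns a matrix $B\in\mathcal N_r$. For every $A\in\mathcal N_r$, with $\delta_0=\|X_0-A\|_F$,*
$$
\|B-A\|_F\le C\min\Big\{\sqrt{\kappa(A)}\,\delta_0,\ \|A\|^{1/3}\delta_0^{2/3}\Big\}+C\sqrt r\,\delta_0.\tag{2.3}
$$

*Proof.* Feasibility follows from Lemmas 2.1 and 2.3. Since $A\in\mathcal N_r$,
$$\delta\le2\|\pi_+(X_0)-A\|_F\le2\delta_0.$$
Also $\|A-\pi_{r-1}(X)\|_*\le\sqrt{2r}\,\delta+\sigma_r$, so Lemma 2.1 yields
$$\|B_2-X\|_F\le2\sigma_r+\sqrt{2r}\,\delta.$$
This proves (2.3) if $\sigma_r\le2\delta$. Otherwise Lemma 2.3 applies, and
$$\|B-X\|_F\le33\min\big\{\delta\sqrt{\sigma_1/\sigma_r},\ \sigma_r\big\}+\sqrt{2r}\,\delta.$$
Because $\min\{x,y\}\le x^{2/3}y^{1/3}$, the minimum is at most $\sigma_1^{1/3}\delta^{2/3}$. Weyl's inequality and $\sigma_r>2\delta$ give $\sigma_1\le2\|A\|$ and $\sigma_r(A)\le\frac32\sigma_r$. Hence $\sigma_1/\sigma_r\le3\kappa(A)$, and (2.3) follows. ∎

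**Remark 2.1.** Finite precision does not affect feasibility. Add a tiny positive constant to the entries of $\pi_+(X_0)$, so that its leading singular value is simple and has positive singular vectors. Compute rational approximations of $L$ and $R$ with nonnegative first columns, and form $X$ and its truncation from these factors.

Since $\sqrt{(a+\eta)(b+\eta)}\ge\sqrt{ab}+\eta$, small errors in the constraints of (2.1) and (2.2) are absorbed by slightly increasing all $a_i$ and $b_j$. The ellipsoid method [17] therefore gives exactly feasible rational points of nearly optimal value. Round $s$ and $t$ upward. The proofs of nonnegativity use only the constraints and the signs of the first columns. Thus the output lies exactly in $\mathcal N_r$, and (2.3) holds up to an additive $2^{-\ell}$, in time polynomial in $\ell$ and the input length.

## 3 The initialization and sampling complexity

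We start from the usual spectral estimate
$$X_0=\pi_r\big(p^{-1}P_\Omega(Y)\big).\tag{3.1}$$
Its error bound is standard, see for instance [5]. We derive the form needed here from the following result.

**Lemma 3.1** (Theorem 3.1 in [18])**.** *Let $W$ be an $n$-by-$n$ matrix with entries $w_{ij}g_{ij}$, where the $w_{ij}$ are fixed and the $g_{ij}$ are independent standard Gaussian variables. Then*
$$
\mathbb E\|W\|\le C\Big(\max_i\big(\textstyle\sum_jw_{ij}^2\big)^{1/2}+\max_j\big(\sum_iw_{ij}^2\big)^{1/2}+\max_{i,j}|w_{ij}|\sqrt{\log n}\Big).
$$

**Lemma 3.2.** *If $A\in\mathcal A_r$, $n\ge3$ and $np\ge\frac12\log n$, then $\mathbb E\|X_0-A\|_F\le C\sqrt r\,n\varepsilon$.*

*Proof.* Put $Z=p^{-1}P_\Omega(Y)$. Since $\|X_0-Z\|\le\|A-Z\|$ and $\operatorname{rank}(X_0-A)\le2r$,
$$\|X_0-A\|_F\le2\sqrt{2r}\,\|Z-A\|.$$
We have $p(Z-A)=(P_\Omega(A)-pA)+P_\Omega(g)$. Symmetrization and comparison of random signs with Gaussian variables give
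$$\mathbb E\|P_\Omega(A)-pA\|\le\sqrt{2\pi}\,\mathbb E\|P_\Omega(A\circ g)\|,$$
where $\circ$ is the entrywise product. By Chernoff's inequality, the largest number of samples in a row or column has expectation at most $Cnp$. Applying Lemma 3.1 conditionally on $\Omega$, we obtain $\mathbb E\|Z-A\|\le C\sqrt{n/p}=Cn\varepsilon$. ∎

**Theorem 3.1.** *Let $A\in\mathcal A_r$, $n\ge3$ and $m\ge n\log n$, and let $X_0$ be given by (3.1).*

(i) *Algorithm 2.1 applied to $X_0$ is a polynomial-time feasible estimator with risk at most*
$$C\min\big\{\sqrt{r\kappa(A)}\,\varepsilon,\ r^{1/3}\varepsilon^{2/3}\big\}+Cr\varepsilon.$$

(ii) *The polynomial-time estimator $X_0^\sharp$ lies in $\mathcal N_{r+1}$ and has risk at most $Cr\varepsilon$.*

(iii) *A nearest point to $X_0$ in $\mathcal N_r$ has risk at most $C\sqrt r\,\varepsilon$.*

*Proof.* For (i), combine Theorem 2.1, Lemma 3.2, the bound $\|A\|\le n$ and Jensen's inequality. For (ii), use Lemma 2.1 and $\|A-X_0\|_*\le\sqrt{2r}\|A-X_0\|_F$. For (iii), a nearest point is within $2\|X_0-A\|_F$ of $A$. ∎

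For $r=1$, (2.3) already gives risk $O(\varepsilon)$, since either $\kappa(A)=1$ or $A=0$. For larger $r$, the same rate can be reached when the sampling is sparse. In that regime many rows are close at the required accuracy, and averaging them reduces the noise while preserving both constraints.

---

**Algorithm 3.1** Initialization by block averaging.

1. Assign each element of $\Omega$ to $\Omega_1$ or $\Omega_2$ by a fair coin. Put $W=\pi_r(2p^{-1}P_{\Omega_1}(Y))$.
2. Project each row of $W$ onto the ball of radius $\sqrt n$ about the origin. Divide the row space of $W$ into cubes of side $\varepsilon\sqrt n$, and group the indices whose projected rows lie in the same cube. Let $\Pi_1$ be the matrix that averages within these groups.
3. Construct $\Pi_2$ from the columns of $W$ in the same way.
4. Put $p'=p/(2-p)$ and $Z=P_{\Omega_2}(Y)/p'$.

**Output:** $X_0=\Pi_1Z\Pi_2$.

---

**Theorem 3.2.** *Fix $r\ge2$, and let $n\ge3$ and $n\log n\le m\le n^{1+2/(2r+1)}$. Algorithm 3.1 followed by Algorithm 2.1 is a polynomial-time feasible estimator. Its risk on $\mathcal A_r$ is $O(\varepsilon)$, with a constant depending only on $r$.*

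*Proof.* The matrices $\Pi_1$ and $\Pi_2$ are orthogonal projections and are doubly stochastic. Hence $\bar A=\Pi_1A\Pi_2$ belongs to $\mathcal A_r$.

The rows of $A$ lie in the ball used in Step 2, so the projection onto it does not increase the error. Thus some matrix whose rows are constant on the groups is within $\|W-A\|_F+\sqrt r\,n\varepsilon$ of $A$. The matrix $\Pi_1A$ is the nearest such matrix. The same argument for the columns and Lemma 3.2 give
$$\mathbb E\|A-\bar A\|_F=O(n\varepsilon).\tag{3.2}$$

There are at most $(4/\varepsilon)^r$ groups on each side. Therefore $Z\mapsto\Pi_1Z\Pi_2$ is an orthogonal projection of rank at most $(4/\varepsilon)^{2r}$. Conditionally on $\Omega_1$ and its observations, $Z$ has mean $A-P_{\Omega_1}(A)$ and independent entries of variance at most $2/p'\le4/p$. Consequently,
$$n^{-2}\,\mathbb E\|X_0-\bar A\|_F^2\le p+\frac4m\Big(\frac4\varepsilon\Big)^{2r}.$$
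The upper bound on $m$ means $1/n\le\varepsilon^{2r+1}$. It gives $p=1/(n\varepsilon^2)\le\varepsilon^3$ and $1/m=\varepsilon^2/n\le\varepsilon^{2r+3}$. The right side above is therefore $O(\varepsilon^3)$.

Apply Theorem 2.1 with $\bar A$ in place of $A$. By Jensen's inequality, the output $B$ satisfies
$$\mathbb E\|B-\bar A\|_F=O\big(n^{1/3}(n\varepsilon^{3/2})^{2/3}+n\varepsilon^{3/2}\big)=O(n\varepsilon).$$
Together with (3.2), this proves the theorem. ∎

## 4 The computational lower bound

We construct matrices that contain many satisfiable formulas. The solution of each formula affects the entries at a scale $\tau h^3$, just below what the samples of a few rows can detect. However, a feasible estimate that is accurate at the much coarser scale $\tau h^2$ certifies that the formula is satisfiable. The ratio of these two scales produces (1.3).

Throughout this section, $r\ge44$ is fixed, $k=r-7$, and $N$ is sufficiently large. Implied constants depend only on $r$.

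### 4.1 Encoding a formula

In monotone 3-SAT, each clause has three literals that are either all positive or all negative. This problem is NP-complete [19, problem LO2]. We identify truth values with signs. A clause of type $s\in\{\pm1\}$ is then satisfied when one of its variables has sign $s$.

Given a formula, create one column for each variable. For each clause of type $s$, create six more columns $v_1,\dots,v_6$, put $v_7=v_1$, and create the following rows.

| Row | Range of $a$ | Prescribed entries |
|---|---|---|
| Tie | $1,2,3$ | $-1$ at $v_{2a-1}$ and $-1$ at the $a$-th variable of the clause |
| Pin | $1,2,3$ | $-1$ at $v_{2a}$ |
| Arc | $1,\dots,6$ | $-2$ at $v_a$ and $+1$ at $v_{a+1}$ |

Set $z_i^0=s$ if row $i$ is a pin of a clause of type $s$, and $z_i^0=0$ for all other rows. We say that the formula has *size $N$* if it needs at most $N$ rows and $N$ columns.

Number the columns by integers in $\{1,\dots,N\}$. If row $i$ has its prescribed entries at $u$ and $v$, with $u=v$ for a pin, define
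$$f_i(t)=70(t-u)^2(t-v)^2+l_i(t).$$
Here $l_i$ is the affine interpolant of the prescribed entries, and $l_i=-1$ for a pin. For an integer $t\notin\{u,v\}$,
$$l_i(t)\ge-2-3|t-u|\ge-5(t-u)^2(t-v)^2.$$
Thus
$$f_i(t)\ge65\ \text{ for integers }t\notin\{u,v\},\qquad f_i(t)\ge-2\ \text{ for all integers }t.\tag{4.1}$$
Add unused columns, and rows with $f_i\equiv70$, until there are exactly $N$ of each.

**Lemma 4.1.** (i) *If the formula is satisfiable, then there are $z,q\in\mathbb R^N$ with $|z_i|\le2$, $|q_j|\le32$, $z_i=z_i^0$ on the pins, and*
$$f_i(j)+z_iq_j\ge0\quad\text{for all }i,j.$$

(ii) *Suppose that $z,q\in\mathbb R^N$ satisfy $z_iz_i^0>0$ on the pins and $f_i(j)+z_iq_j\ge-\frac14$ for all $i,j$. Then the formula is satisfiable.*

*Proof.* (i) On the variable columns, let $q$ be a satisfying assignment with values $\pm1$. In a clause of type $s$, give each $v_{2a}$ the sign $s$, and give each $v_{2a-1}$ the sign of its variable. Since the clause is satisfied, some arc $v_a\to v_{a+1}$ has equal signs at its ends. Starting at $v_{a+1}$ and following the cycle, assign the magnitudes $32,16,8,4,2,1$.

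For a tie or a pin, let $z_i$ be the sign of its prescribed columns. For an arc $u\to v$, let $z_i=2/q_u$. Then $z_iq_u=2$. Also $z_iq_v\ge-1$, because either the two signs agree or $|q_v|=|q_u|/2$. Set the padding coordinates to zero. All inequalities at prescribed entries hold, and the others follow from (4.1) and $|z_iq_j|\le64$.

(ii) A tie forces $q$ to have the same nonzero sign on its two columns. A pin forces the sign $s$ on its column. An arc $u\to v$ gives
$$z_iq_u\ge\tfrac74,\qquad z_iq_v\ge-\tfrac54.$$
Hence $|q_v|\le\frac57|q_u|$ whenever the two signs differ. If all three variables of a clause had sign $-s$, then the signs would alternate around its cycle. The magnitudes would decrease along all six arcs, which is impossible. The signs of $q$ therefore satisfy every clause. ∎

We call a pair $(z,q)$ as in (i) a *witness*.

### 4.2 Packing many formulas into one matrix

Put
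$$n=N^{2k},\qquad J=\Big\lfloor\frac n{2N}\Big\rfloor,\qquad\theta=N^{-9},$$
and let
$$0<h\le2N^{-11},\qquad0<\tau\le1.\tag{4.2}$$
There are $J$ *slots*, each holding a formula of size $N$. Give them distinct labels $c^1,\dots,c^J\in\{3,\dots,N^2+2\}^k$. Column $j$ of slot $\nu$ is identified with the point $(j,c^\nu)\in\mathbb R\times\mathbb R^k$. Row $i$ of that slot is identified with the function
$$(t,c)\longmapsto f_i(t)+70|c-c^\nu|^2.\tag{4.3}$$

Let $K$ be the $JN$-by-$JN$ matrix of the values of these functions at these points. By (4.1), its entries between different slots are at least $68$. Hence, if $z$ and $q$ are formed by joining witnesses for all the slots, then
$$K+zq^T\ge0.\tag{4.4}$$

The functions (4.3) lie in the space of dimension $k+6=r-1$ with basis
$$1,\ t,\ t^2,\ t^3,\ t^4,\ c_1,\dots,c_k,\ |c|^2.$$
Choose the $r-1$ reference points
$$(0,0),(1,0),\dots,(4,0),\quad(0,e_1),\dots,(0,e_k),\quad(0,2e_1).$$
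Let $H_{ab}$ be the value of the $a$-th basis function at the $b$-th reference point. The matrix $H$ is invertible. Indeed, if $f(t)+\langle w,c\rangle+\alpha|c|^2$ vanishes at the first five points, then $f=0$. The other points give $w_i+\alpha=0$ and $2w_1+4\alpha=0$, so $w=0$ and $\alpha=0$.

Let the rows of $F$ contain the values of the functions (4.3) at the reference points. Let the columns of $G$ contain the values of the basis at the points $(j,c^\nu)$. Then
$$K=FH^{-1}G.$$
The matrices $F,G,H$ are nonnegative, the entries of $F$ are at least $68$, and the first rows of $G$ and $H$ consist of ones. The entries of $H$ are at most $256$, and those of $F,G,K$ are $O(N^4)$.

Let $D$ be diagonal, with $D_{ii}=h$ on the pins and $D_{ii}=h^2$ on all other rows. Define
$$
\begin{aligned}
M(z,q)&=\begin{pmatrix}I&0\\e_1^T&1\\\tau DFH^{-1}&\tau Dz/h\end{pmatrix}
\begin{pmatrix}H&0\\0&h^2\end{pmatrix}
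\begin{pmatrix}I&e_1&\tau h^2H^{-1}G\\0&1&\tau hq^T\end{pmatrix}\\[4pt]
&=\begin{pmatrix}
H&He_1&\tau h^2G\\
e_1^TH&1+h^2&\tau h^2(\mathbf 1^T+hq^T)\\
\tau DF&\tau D(Fe_1+hz)&\tau^2h^2D(K+zq^T)
\end{pmatrix}.
\end{aligned}\tag{4.5}
$$

Enlarge $M(z,q)/256$ to an $n$-by-$n$ matrix $A(z,q)$ by repeating each of its first $r$ rows and columns at least $n/(4r)$ times. This is possible because $JN\le n/2$. We use the same multiplicities for all formulas, and we call the copies of one row or column a *core class*.

Recall from [2] that a matrix $U\Sigma V^T$ of rank $r$ is *$\mu_0$-incoherent* if every row of $U$ and $V$ has squared norm at most $\mu_0r/n$.

**Lemma 4.2.** *Suppose that $(z,q)$ consists of witnesses for all the slots, and put $A=A(z,q)$.*

(i) *The matrix $A$ belongs to $\mathcal A_r$, has rank $r$, and satisfies $\kappa(A)=O(h^{-2})$. It is $\mu_0$-incoherent for a constant $\mu_0$ depending only on $r$.*

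(ii) *Let $A^{(\nu)}$ be obtained by replacing the witness in slot $\nu$ with $(z^0,0)$. Then $A-A^{(\nu)}$ has at most $2Nn$ nonzero entries, each of absolute value at most $\tau h^3$.*

*Proof.* (i) By (4.2) and (4.4), all entries in (4.5) lie in $[0,256]$. Both outer factors in (4.5) have entries $O(1)$. Their leading $r$-by-$r$ blocks are fixed invertible matrices. Hence $M(z,q)$ has rank $r$, and its leading $r$-by-$r$ block has smallest singular value of order $h^2$. The repetitions make $\sigma_r(A)$ at least a constant times $nh^2$, while $\sigma_1(A)\le n$.

The same factorization shows that each row of $M(z,q)$ is a combination of the first $r$ rows with coefficients $O(1)$. If $A=U\Sigma V^T$ is a compact SVD, then the rows of $U=AV\Sigma^{-1}$ obey the same relations. A row of $U$ that occurs at least $n/(4r)$ times has squared norm at most $4r/n$, because $\|U\|=1$. Thus every row of $U$ has squared norm $O(1/n)$. The argument for $V$ is identical.

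(ii) Only the $N$ rows and $N$ columns of slot $\nu$ change. The vector $z$ changes only in rows with $D_{ii}=h^2$. By (4.5), each entry of $M(z,q)$ therefore changes by at most $64\tau h^3$. ∎

For any formula $\varphi$ of size $N$, satisfiable or not, let $M_{\varphi,\nu}$ be the $(r+N)$-by-$(r+N)$ matrix (4.5) formed from slot $\nu$ alone, with $z=z^0$ and $q=0$. The *border* of a matrix of this size is the union of its first $r$ rows and first $r$ columns.

**Lemma 4.3.** *Let $B$ be a nonnegative $(r+N)$-by-$(r+N)$ matrix of rank at most $r$. If every border entry of $B-M_{\varphi,\nu}$ has absolute value at most $\theta\tau h^2$, then $\varphi$ is satisfiable.*

*Proof.* Here $F,G,K,D$ refer to the single slot. Subtract the first row of $B$ from its $r$-th row, and then subtract the first column from the $r$-th column. Since $D_{ii}\ge h^2$, the result can be written as
$$
\begin{pmatrix}
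H'&E_{12}&\tau h^2G'\\
E_{21}&h^2+E_{22}&E_{23}\\
\tau DF'&\tau hDz^0+E_{32}&B_{33}
\end{pmatrix}.
$$
The entries of the blocks $E_{ab}$ are $O(\theta\tau h^2)$. The entries of $H'-H$, $F'-F$ and $G'-G$ are $O(\theta)$. The block $B_{33}$ is unchanged and is therefore nonnegative.

The matrix $H'$ is invertible, and $(H')^{-1}-H^{-1}$ has entries $O(\theta)$. Put $K'=F'(H')^{-1}G'$. The entries of $K'-K$ are $O(N^8\theta)=O(1/N)$, so they are at most $1/4$ in absolute value.

The Schur complement
$$\begin{pmatrix}S_{22}&S_{23}\\S_{32}&S_{33}\end{pmatrix}$$
of $H'$ has rank at most one, and $S_{22}=h^2(1+O(\theta))>0$. Consequently,
$$B_{33}-\tau^2h^2DK'=S_{33}=S_{32}S_{23}/S_{22}.$$
Define $z=(\tau hD)^{-1}S_{32}$ and $q^T=S_{23}/(\tau hS_{22})$. Then
$$K'+zq^T=(\tau^2h^2D)^{-1}B_{33}\ge0.$$
Finally,
$$S_{32}=\tau hDz^0+E_{32}-\tau DF'(H')^{-1}E_{12}.$$
On a pin we have $D_{ii}=h$, and hence
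$$z_i=z_i^0+O(\theta)+O(N^4\theta\tau h)=z_i^0+O(\theta).$$
Lemma 4.1(ii) now applies. ∎

### 4.3 The lower bound

Removing all the witnesses would visibly change the distribution of the data. We therefore remove only one, and supply the others as advice to a circuit. The halving argument at the end of the proof is the one used by Ko [20]. Hiding one instance among many others also occurs in lower bounds for instance compression [21].

In the next theorem, an estimator may be randomized and may receive polynomially many bits of advice depending on $n$.

**Theorem 4.1.** *Fix $r\ge44$, put $\gamma=6/(r-7)$, and let $\mu_0$ be the constant of Lemma 4.2. Let $p=p(n)\in(0,1]$ and $\kappa=\kappa(n)\in[1,\infty]$ satisfy*
$$\rho_n:=n^{-\gamma}\min\big\{\sqrt\kappa\,\varepsilon,\ \varepsilon^{2/3}\big\}\ge\varepsilon\tag{4.6}$$
*for all large $n$. Suppose that, for all large $n$, a polynomial-time feasible estimator has risk at most $\rho_n$ under (1.2) on every $\mu_0$-incoherent $A\in\mathcal A_r$ of rank $r$ with $\kappa(A)\le\kappa$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

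*Proof.* We construct circuits of polynomial size that decide monotone 3-SAT for formulas of size $N$.

*Step 1: parameters.* Take $n=N^{2k}$, so that $n^\gamma=N^{12}$. Put $\lambda=\min\{\kappa,\varepsilon^{-2/3}\}$. Then $\rho_n=N^{-12}\sqrt\lambda\,\varepsilon$, and (4.6) gives $\sqrt\lambda\ge N^{12}$. Choose integer powers of two $h$ and $\tau$ with
$$\frac N{\sqrt\lambda}\le h\le\frac{2N}{\sqrt\lambda},\qquad\frac{\varepsilon}{2N}\le\tau h^3\le\frac\varepsilon N.$$
We have $h\le2N^{-11}$ and $\tau\le\varepsilon\lambda^{3/2}/N^4\le1$, so (4.2) holds. The matrices of Lemma 4.2(i) have condition number $O(\lambda/N^2)$, which is at most $\kappa$ for large $N$. The assumed risk bound therefore applies to them. Moreover, $\tau h^2\ge\sqrt\lambda\,\varepsilon/(4N^2)$, and thus
$$\rho_n\le4\theta\tau h^2/N.\tag{4.7}$$

*Step 2: a test.* Let a rational $n$-by-$n$ matrix $B$, a slot $\nu$ and a formula $\varphi$ be given. Choose one representative of each core class of rows and of columns. Together with the rows and columns of slot $\nu$, they determine an $(r+N)$-by-$(r+N)$ submatrix of $256B$. The test accepts if some choice gives a submatrix satisfying the hypotheses of Lemma 4.3.

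There are at most $n^{2r}$ choices, so the test takes polynomial time. By Lemma 4.3, it never accepts an unsatisfiable formula.

*Step 3: acceptance with all witnesses present.* Let $\mathcal S$ be the set of satisfiable formulas of size $N$, and fix one witness for each. Put any $\varphi_1,\dots,\varphi_J\in\mathcal S$ in the slots, and let $A$ be the resulting matrix. Run the estimator on data from $A$, and call its output $B$.

Choose $\nu$ and the core representatives independently and uniformly at random. A fixed entry of the large matrix belongs to the border of the selected submatrix with probability at most
$$\max\Big\{\Big(\frac{4r}n\Big)^2,\ \frac{4r}{nJ}\Big\}=O\Big(\frac N{n^2}\Big).$$
Let $\Delta$ be the Frobenius norm of $B-A$ on this border. Jensen's inequality conditionally on $B$, followed by (4.7), gives
$$\mathbb E\Delta=O(\sqrt N)\,\frac{\mathbb E\|B-A\|_F}{n}=O\Big(\frac{\theta\tau h^2}{\sqrt N}\Big).$$
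By Lemma 4.2(ii), the corresponding entries of $256A$ differ from those of $M_{\varphi_\nu,\nu}$ by at most $256\tau h^3\le\theta\tau h^2/2$. Every submatrix of $B$ is nonnegative and has rank at most $r$. Markov's inequality shows that the test accepts $(B,\nu,\varphi_\nu)$ with probability $1-O(N^{-1/2})$.

*Step 4: removing one witness.* For fixed $\nu$, the Kullback–Leibler divergence between the observations (1.2) under $A$ and under $A^{(\nu)}$ is
$$\frac p2\|A-A^{(\nu)}\|_F^2\le pNn\,\tau^2h^6=N\Big(\frac{\tau h^3}{\varepsilon}\Big)^2\le\frac1N.$$
By Pinsker's inequality, their total variation distance is at most $N^{-1/2}$. Hence the test still accepts with probability at least $1/2$ when the estimator is run on data from $A^{(\nu)}$. This conclusion does not require $A^{(\nu)}$ to be nonnegative.

*Step 5: the circuits.* Let $\mathcal T$ be a nonempty subset of $\mathcal S$, and draw $\varphi_1,\dots,\varphi_J$ independently and uniformly from $\mathcal T$. Let $\omega$ consist of the index $\nu$, the formulas and witnesses in the other slots, the set $\Omega$, the noise, and the random bits of the estimator. The formula $\varphi_\nu$ is uniform on $\mathcal T$ and independent of $\omega$. By Step 4, some fixed $\omega$ makes the test accept for at least half of the choices of $\varphi_\nu\in\mathcal T$.

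This $\omega$ can be stored in polynomially many bits. Indeed, the possible entries of $A^{(\nu)}$ lie in $[-1,1]$, and together with $2^{-\ell}$ they have a common denominator of polynomial length. Truncating the noise to $[-2n,2n]$ and rounding it down to that denominator leaves every input to the estimator unchanged.

The matrix $A^{(\nu)}$ can be formed from $\omega$ and any formula placed in slot $\nu$, without a witness for that formula. Running the estimator and the test therefore gives a circuit of size polynomial in $N$. It accepts at least half of $\mathcal T$ and no unsatisfiable formula.

Start with $\mathcal T=\mathcal S$, and repeat the construction on the formulas not yet accepted. After at most $1+\log_2|\mathcal S|=O(N\log N)$ rounds, none remain. The disjunction of these circuits decides satisfiability for formulas of size $N$. ∎

**Corollary 4.1.** *Let $0<\beta\le1$ and $0<\eta\le1/6$, and fix $r>7+6/(\beta\eta)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time feasible estimator has risk $O((n/m)^{1/3+\eta})$ on $\mathcal A_r$ when $m=n^{1+\beta}$. This remains true for the $\mu_0$-incoherent matrices in $\mathcal A_r$.*

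*Proof.* We have $r\ge44$ and $\gamma<\beta\eta\le\beta/6$. Take $\kappa=\infty$. Then $\rho_n=n^{\beta/6-\gamma}\varepsilon\ge\varepsilon$, and
$$(n/m)^{1/3+\eta}=n^{-\beta\eta}\varepsilon^{2/3}=o(\rho_n).$$
Apply Theorem 4.1. ∎

**Remark 4.1.** Theorem 3.2 and Corollary 4.1 locate the onset of the gap at $\beta$ of order $1/r$. For $m=n^{1+\beta}$, a polynomial-time feasible estimator attains risk $O(\varepsilon)$ when $0<\beta\le2/(2r+1)$. Under the complexity assumption, none does when $36/(r-7)<\beta\le1$. In particular, $\gamma$ in Theorem 4.1 cannot be replaced by a quantity that is $o(1/r)$, unless the conclusion $\mathrm{NP}\subseteq\mathrm{P/poly}$ holds outright.

## 5 Conclusions

We have studied noisy completion when the estimate must satisfy both the rank constraint and the nonnegativity constraint. For fixed rank, entries in $[0,1]$ and $m\ge n\log n$, two convex corrections give the rate $(n/m)^{1/3}$ in polynomial time. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no larger exponent holds for all fixed ranks, although unlimited computation attains $(n/m)^{1/2}$. The loss does not occur for bounded condition numbers, for sufficiently sparse sampling, or when one more unit of rank is allowed.

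We have not analyzed the iterates of the method in [1]. Algorithm 2.1 can be applied to its output, and Theorem 4.1 limits every polynomial-time variant that returns a feasible matrix. The exact exponent for each individual rank remains open, as does the smallest rank at which a gap occurs. We have not tried to optimize the constants $44$ and $6$.
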